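\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\let\hat\widehat
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\cX{\mathcal{X}}

\title{On the bootstrap for variational inference:\\ A short proof in fixed and increasing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference fits a latent variable model by maximizing a lower bound on its likelihood, and the bootstrap is a convenient way to attach confidence intervals to the result. A theorem of Chen, Wang and Erosheva justifies these intervals when the number of parameters $d$ satisfies $d^2/n\to0$. We give a short proof in which the original and the resampled estimator are handled by a single Taylor expansion at the population parameter. Its probabilistic inputs are the variance of a sample mean and the scalar Berry--Esseen inequality. The printed theorem omits two conditions that its proof relies on: the estimators must stay near their target, and the asymptotic variance must not be too small. We state both and show that the theorem is false without either. The same approach proves the companion theorem for fixed $d$.
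\end{abstract}

\section{Introduction}

Variational inference replaces an intractable likelihood by a lower bound that can be optimized \citep{jordan1999,blei2017}. Limit distributions for the resulting estimator were obtained in particular models by \citet{hall2011} and \citet{bickel2013}, and in general by \citet{westling2019}, who treated it as a profile $M$-estimator. Since the limiting variance can be hard to compute, \citet{cwe2018}, henceforth CWE, studied the bootstrap. Their main result, Theorem~3, says that when $d^2/n\to0$ every linear contrast of the estimator is asymptotically normal, the bootstrap estimates its distribution consistently, and the percentile and pivotal intervals attain nominal coverage. Their Theorem~2 is the counterpart for fixed $d$.

The proof in CWE analyzes the estimator twice. It first expands the estimator at the population parameter, using a matrix Bernstein inequality and taking the rate $\sqrt{d/n}$ for granted. It then invokes the same derivation with the empirical distribution as the population, which requires the assumptions to hold for a random distribution at a random point. Finally, it compares two $d\times d$ sandwich matrices in operator norm by matrix Bernstein again.

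In this paper, we analyze the estimator once. Under the joint law of the data and the resample, a bootstrap average is unbiased for the \emph{population} mean and has at most twice the variance of a sample average. So any argument that uses only means and variances applies to both estimators. Means and variances do suffice. A finite difference of the gradient bounds the second moment of each entry of the Hessian, and summing over the $d^2$ entries shows that the empirical Hessian has mean squared error $O(d^2/n)$. One expansion then gives both the rate of convergence and the linear approximation. What remains is the bootstrap of a scalar mean.

Read literally, Theorem~3 of CWE is false, so we must say exactly what we prove. We obtain all of its conclusions, under its assumptions and its growth condition, after stating two things that its proof uses tacitly. The first is that the estimators lie in a fixed ball around the target. This is weaker than the rate assumed in that proof, and it costs no generality, because the conclusion of the theorem implies it. The second is a lower bound on the asymptotic variance. Our bound lets the variance tend to zero, and its order cannot be improved. We also settle an unquantified variable in one assumption and correct two quantile levels.

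\paragraph{Outline.}
Sections~\ref{sec:VI} and~\ref{sec:BT} define the estimator and the intervals. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:examples} shows that the added conditions are needed. Section~\ref{sec:discussion} compares the argument with earlier ones. Appendix~\ref{sec:proofs} contains the proofs.

\section{The Variational Estimator}\label{sec:VI}

Let $\cX=(X_1,\dots,X_n)$ be an IID sample from $P$, with empirical distribution $P_n$, and write $Ff=\int f\,dF$ for a distribution $F$. A latent variable model $p(x,z;\theta)$, $\theta\in\Theta\subset\R^d$, and a variational family $q(z;\omega)$ define the evidence lower bound and its profile,
\[
\mathsf{ELBO}(\theta,\omega|x)=\int q(z;\omega)\log\frac{p(x,z;\theta)}{q(z;\omega)}\,dz,
\qquad
\cE(\theta|x)=\max_\omega \mathsf{ELBO}(\theta,\omega|x).
\]
The variational estimator $\hat\theta$ maximizes $P_n\cE(\theta|\cdot)$. Its target $\theta_0$, called $\theta_{ELBO}$ in CWE, maximizes $\Psi(\theta)=P\cE(\theta|\cdot)$. The model need not contain $P$. Put
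\[
g_\theta(x)=\nabla\cE(\theta|x),\qquad H_\theta(x)=-\nabla\nabla\cE(\theta|x),\qquad g=g_{\theta_0},\qquad H=H_{\theta_0},\qquad A=PH .
\]
For a unit vector $a\in\R^d$, define
\[
u=A^{-1}a,\qquad w=u^Tg,\qquad \sigma^2=\sigma^2(a)=Pw^2 ,
\]
so that $\sigma^2$ is the usual sandwich variance. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_1,\dots,e_d$ for the coordinate vectors, and $\Phi$ for the standard normal distribution function.

\section{Bootstrap confidence intervals}\label{sec:BT}

Let $P_n^*$ be the empirical distribution of $n$ draws with replacement from $\cX$. \emph{Throughout, $Q$ stands for either $P_n$ or $P_n^*$, and $\P$, $\E$, $O_P$, $o_P$ refer to the joint law of the data and the resample.} Let $\hat\theta_Q$ be a measurable maximizer of $Q\cE(\theta|\cdot)$. Thus $\hat\theta=\hat\theta_{P_n}$, and the bootstrap estimator is $\hat\theta^*=\hat\theta_{P_n^*}$. Set
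\[
\Delta_n=\sqrt n\,(\hat\theta-\theta_0),\qquad \Delta_n^*=\sqrt n\,(\hat\theta^*-\hat\theta).
\]
Fix $\alpha\in(0,1)$. The quantiles below are conditional on $\cX$. They may be exact or computed from $B=B_n\to\infty$ independent resamples.

\subsection{The percentile approach}
Let $\hat s_\gamma$ be the $\gamma$-quantile of $\hat\theta^*_\ell-\hat\theta_\ell$. The percentile interval for $\theta_{0,\ell}$ is
\[
C_{n,\alpha,\ell}=\big[\hat\theta_\ell+\hat s_{\alpha/2},\ \hat\theta_\ell+\hat s_{1-\alpha/2}\big].
\]

\subsection{The pivotal approach}
The sandwich estimator of $\sigma^2(a)$ based on $Q$ is
\[
\hat\sigma_Q^2=Q\big(\hat u^Tg_{\hat\theta_Q}\big)^2,\qquad \hat u=\big(QH_{\hat\theta_Q}\big)^{-1}a .
\]
Take $a=e_\ell$ and let $\hat\tau$ be the $(1-\alpha)$-quantile of $|a^T\Delta_n^*|/\hat\sigma_{P_n^*}$. The pivotal interval is
\[
C^\dagger_{n,\alpha,\ell}=\big[\hat\theta_\ell-\hat\tau\hat\sigma_{P_n}/\sqrt n,\ \hat\theta_\ell+\hat\tau\hat\sigma_{P_n}/\sqrt n\big].
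\]
Inverses and ratios that do not exist may be given arbitrary values; this will happen with probability tending to zero.

\begin{remark}[Quantile levels]
The displayed formulas in CWE use the level $1-\gamma$ for $\hat s_\gamma$ and the level $1-\alpha/2$ for $\hat\tau$. The first reverses the endpoints, and the second gives limiting coverage $1-\alpha/2$. We regard both as misprints.
\end{remark}

\section{Asymptotic Normality and Bootstrap Validity}\label{sec:theory}

In both regimes the conclusions for a unit vector $a$ are
\begin{gather}
\sup_t\big|\P(a^T\Delta_n<t)-\Phi(t/\sigma(a))\big|\to0,\label{eq:C1}\\
\sup_t\big|\P(a^T\Delta_n^*<t\,|\,\cX)-\P(a^T\Delta_n<t)\big|\overset{P}{\to}0,\label{eq:C2}
\end{gather}
and, when $a=e_\ell$,
\begin{equation}
\P(\theta_{0,\ell}\in C_{n,\alpha,\ell})\to1-\alpha,\qquad
\P(\theta_{0,\ell}\in C^\dagger_{n,\alpha,\ell})\to1-\alpha .\label{eq:C3}
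\end{equation}

\subsection{Fixed Dimension}

Here $P$ and the model do not depend on $n$. CWE impose conditions (B1--5) of Westling and McCormick. We need only the following consequence of them, derived in Appendix~\ref{sec:B}.
\begin{itemize}
\item[(B)] There is a ball in $\Theta$ centered at $\theta_0$ on which, for $P$-almost every $x$, the function $\cE(\cdot|x)$ is twice differentiable, $\|g_\theta(x)\|\le b_1(x)$ and $\|H_\theta(x)\|\le\kappa(x)$, with $H_\theta(x)$ continuous at $\theta_0$. Moreover $Pb_1^2<\infty$ and $P\kappa<\infty$.
\end{itemize}

\begin{thm}[cf.\ Theorem~2 of CWE]\label{thm:fixed}
Assume (B) and $P\|g\|^3<\infty$. Suppose that $A$ is invertible and that $\hat\theta$ and $\hat\theta^*$ converge to $\theta_0$ in probability. Then \eqref{eq:C1}--\eqref{eq:C3} hold for every unit vector $a$ with $\sigma(a)>0$.
\end{thm}

The proof is in Appendix~\ref{sec:proofs}. Invertibility, consistency and positive variance are implicit in CWE, whose proof starts from the standard expansion of a consistent $M$-estimator.

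\subsection{Increasing Dimension}

Now $P$, the model and $d$ may depend on $n$. The following assumptions are those of CWE. The positive constants $c_0,c_1,c_2,r_0$ do not depend on $n$, and $U\subset\Theta$ is the open ball of radius $r_0$ around $\theta_0$.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[(A0)] $\Psi$ has the unique maximizer $\theta_0$, and for each $\theta$ the maximum over $\omega$ is almost surely attained at a single point.
\item[(A1)] Every eigenvalue of $\nabla\nabla\Psi(\theta_0)$ exceeds $c_0$ in absolute value.
\item[(A2)] $|\nabla_{b}\nabla_{b'}\nabla_{b''}\cE(\theta|x)|\le c_1$ for all $x$, all $\theta\in U$ and all unit vectors $b,b',b''$, where $\nabla_b=b^T\nabla$.
\item[(A3)] $P|b^Tg_\theta|^3\le c_2$ for all $\theta\in U$ and all unit vectors $b$.
\end{itemize}

CWE write (A3) with $\theta$ unquantified. We need it only on $U$. Imposing it at $\theta_0$ alone would make the theorem false, by Example~(d) below.

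Let $K$ be the closed ball around $\theta_0$ of radius $r=\min(r_0/2,\,c_0/c_1)$. The two conditions announced in the introduction are localization and nondegeneracy:
\begin{itemize}
\item[(L)] $\P(\hat\theta\in K,\ \hat\theta^*\in K)\to1$.
\item[(N)] $d/\sqrt n+n^{-1/6}=o(\sigma(a))$.
\end{itemize}
When $d^2/n\to0$, condition (N) holds as soon as $\sigma(a)$ is bounded away from zero.

\begin{thm}[cf.\ Theorem~3 of CWE]\label{thm:increase}
Assume (A0--3), (L) and $d^2/n\to0$. For every sequence of unit vectors $a=a_n$ and both choices of $Q$,
\begin{equation}\label{eq:linear}
\|\hat\theta_Q-\theta_0\|=O_P\big(\sqrt{d/n}\big),\qquad a^T(\hat\theta_Q-\theta_0)=Qw+O_P(d/n).
\end{equation}
If the sequence satisfies (N), then \eqref{eq:C1}--\eqref{eq:C3} hold. All of this remains true without (L) if $\hat\theta_Q$ is defined as a maximizer over $K$.
\end{thm}

The proof is in Appendix~\ref{sec:proofs}. By the last assertion, there are always local maximizers with the stated properties. The only role of (L) is to exclude a better maximum far away.

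\begin{remark}[Localization is necessary]
Assume (A0--3) and $d^2/n\to0$, and suppose that \eqref{eq:C1} and \eqref{eq:C2} hold for every sequence of unit vectors, as CWE assert. Since $\sigma(a)\le c_2^{1/3}/c_0$, we have $\sup_{\|a\|=1}\P(|a^T\Delta_n|>M_n)\to0$ whenever $M_n\to\infty$. Draw $a$ uniformly from $\{\pm d^{-1/2}\}^d$. For fixed $v\neq0$, the variable $Y=(a^Tv)^2$ has $\E Y=\|v\|^2/d$ and $\E Y^2\le3(\E Y)^2$. The Paley--Zygmund inequality gives $\P(Y\ge\E Y/4)\ge\frac9{16}(\E Y)^2/\E Y^2\ge\frac3{16}$. Therefore
\[
\tfrac3{16}\,\P\big(\|\Delta_n\|>2M_n\sqrt d\big)\le\sup_{\|a\|=1}\P(|a^T\Delta_n|>M_n)\to0 .
\]
The same holds for $\Delta_n^*$. Taking $M_n=(r/4)\sqrt{n/d}$ yields (L).
\end{remark}

\begin{remark}[Other variance estimators]
The proof of pivotal coverage uses only that $\hat\sigma_Q/\sigma\to1$ in probability for both choices of $Q$. We verify this for the sandwich estimator, and any other estimator with this property may replace it.
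\end{remark}

\section{Counterexamples}\label{sec:examples}

This section is not used in the proofs. Let $d\to\infty$ with $d^2/n\to0$. Write $\theta=(t,v)$ and take $\Theta=[-1,2]\times\{v\in\R^{d-1}:\|v\|\le1\}$ and $a=e_1$. Let $X=(\zeta,\xi,\beta)$ have independent parts: a random sign $\zeta$, a uniform vector $\xi\in\{\pm1\}^{d-1}$, and $\beta\sim\mathrm{Bernoulli}(1/n)$. Bars denote sample means. We use criteria
\[
m(\theta,X)=f+v^T\xi-\|v\|^2/2
\]
with four choices of $f$.

Each is a profile ELBO up to an additive constant. Give each $x$ in the finite support of $P$ the mass $p_\theta(x)=\eta e^{m(\theta,x)}$, and put the remaining mass on one extra point. Choose $\eta=\eta_n$ so small that this mass is positive and its logarithm has derivatives of orders up to three bounded by $1$. Add an independent $N(0,1)$ latent variable and use the variational family $N(\omega,1)$. Then $\mathsf{ELBO}=\log p_\theta(x)-\omega^2/2$, so $\cE=m+\log\eta$ on the support of $P$.

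In all four examples $\theta_0=0$ and (A0--2) hold. In (a)--(c), assumption (A3) holds on all of $\Theta$. In (b)--(d) the criterion is quadratic. With probability tending to one it is concave and is maximized at its stationary point, which gives the formulas below and shows that (L) holds. In each example, $a^T\Delta_n=\sqrt n\,\hat t$ stays away from \emph{every} centered normal law in Kolmogorov distance.

\paragraph{(a) Without localization.}
Let $f=t\zeta-t^2(1-t)^2-t^2/n$, so that $\sigma\to1/2$. Replacing $t$ by $1-t$ changes the sample criterion by $(1-2t)(\bar\zeta-1/n)$. Hence $\hat t\in[1/2,2]$ on the event $\bar\zeta>1/n$, whose probability tends to $1/2$. The supremum of the mass of $[1/2,2]$ over centered normal laws is less than $1/2$.

\paragraph{(b) The threshold $n^{-1/6}$.}
Let $f=n^{1/3}\beta\zeta t-t^2/2$, so that $\sigma=n^{-1/6}$. Then $\hat t=n^{-2/3}\sum_i\beta_i\zeta_i$. This is zero if $\sum_i\beta_i=0$ and nonzero if $\sum_i\beta_i=1$, and each event has probability tending to $e^{-1}$. A normal law gives the origin mass $0$ or, if degenerate, $1$.

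\paragraph{(c) The threshold $d/\sqrt n$.}
Let $f=t(d\zeta/\sqrt n+v^T\xi)-t^2/2$, so that $\sigma=d/\sqrt n$. Then
\[
\hat t=\frac{\sigma\bar\zeta+\|\bar\xi\|^2}{1-\|\bar\xi\|^2}.
\]
By Chebyshev's inequality $n\|\bar\xi\|^2/d\to1$ in probability, so $\sqrt n\,\hat t/\sigma$ converges in law to $N(1,1)$.

Taking $d=2$ and deleting the term in $\zeta$ shows that Theorem~\ref{thm:fixed} needs $\sigma>0$. In that case $\P(\hat t<0)\to0$, whereas $\P(\hat t^{\,*}<\hat t\,)\to\P(|Z+Z'|<|Z|)>0$ for independent standard normal $Z,Z'$. Thus \eqref{eq:C2} fails.

\paragraph{(d) Assumption (A3) at $\theta_0$ only.}
Let $f=t\zeta-(1+n\beta)t^2/2$. The moment bound holds at $\theta_0$, and $\sigma=1/2$. But $\sqrt n\,\hat t=\sqrt n\,\bar\zeta/(1+\sum_i\beta_i)$ converges in law to $Z/(1+N)$, with $N\sim\mathrm{Poisson}(1)$ independent of $Z$. This limit has kurtosis greater than $3$.

\section{Discussion}\label{sec:discussion}

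\paragraph{Comparison with the original proof.}
Three steps of CWE have been removed: matrix concentration, the second derivation under $P_n$, and the comparison of sandwich matrices. The bootstrap is reduced to the mean of the nonrandom function $w$, so the only variance to compare is the scalar $P_nw^2$. An estimated sandwich appears only where the pivotal interval calls for one. Removing matrix concentration also closes a gap. CWE use the bound $\|(P_n-P)H\|=O_P(\log d/\sqrt n)$, which does not follow from (A0--3): in Example~(c) this norm is $\|\bar\xi\|$, of order $\sqrt{d/n}$.

\paragraph{Other results in increasing dimension.}
The condition $d^2/n\to0$ is familiar from \citet{portnoy1988}, and \citet{mammen1989,mammen1993} treated the bootstrap in linear models of growing dimension. The closest general result we know is that of \citet{chatterjee2005}, who allow dependent data and general resampling weights, and who also work with second moments. They place conditions directly on the derivatives of the estimating function. Their argument, which they present as a sketch, makes a second expansion at the random point $\hat\theta$ and then applies a central limit theorem for exchangeable weights. \citet{kuchibhotla2018} derives deterministic expansions from a fixed point theorem, leaving the empirical gradient and Hessian to be bounded separately. \citet{lin2024} obtain finer expansions under sub-exponential tails and identify the bias of order $d/n$ that drives Example~(c).

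\paragraph{Origin of the ingredients.}
The individual tools are classical. Expanding the estimating equation is the method of \citet{cramer1946}. Analyzing a bootstrap estimator unconditionally, as one more $M$-estimator, is the approach of \citet{ma2005} for IID weights. \citet{cheng2010} linearize Efron's bootstrap at the true parameter, for a Euclidean parameter of fixed dimension, using empirical process theory. Bounding a derivative by the derivatives one order below and one order above is the device of \citet{landau1913}. The conditional use of the Berry--Esseen inequality follows \citet{singh1981} and CWE. Our contribution is the observation that under (A0--3) these tools reduce the whole multivariate part of the theorem, for both estimators, to the variance bound \eqref{eq:var} below.

\appendix

\section{Proofs}\label{sec:proofs}

For a nonrandom function $f$ with values in a Euclidean space, and for both choices of $Q$,
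\begin{equation}\label{eq:var}
\E\,Qf=Pf,\qquad \E\|(Q-P)f\|^2\le\frac2n\,P\|f\|^2 .
\end{equation}
Indeed, $(P_n-P)f$ has mean zero and mean square at most $P\|f\|^2/n$. Given $\cX$, the vector $(P_n^*-P_n)f$ has mean zero and mean square at most $P_n\|f\|^2/n$. The two are therefore orthogonal, and their mean squares add.

We also use the Berry--Esseen inequality \citep{berry1941,esseen1942}: if $Y_1,\dots,Y_n$ are IID with standard deviation $s>0$, their standardized sum is within $C\,\E|Y_1|^3/(s^3\sqrt n)$ of $N(0,1)$ in Kolmogorov distance, where $C$ is an absolute constant. The next lemma is the scalar step common to both theorems.

\begin{lem}\label{lem:scalar}
Suppose that $Pw=0$, $P|w|^3=O(1)$ and $n^{1/6}\sigma\to\infty$, and that for both choices of $Q$
\begin{align}
\sqrt n\,\big\{a^T(\hat\theta_Q-\theta_0)-Qw\big\}&=o_P(\sigma),\label{eq:E1}\\
\hat\sigma_Q-(Qw^2)^{1/2}&=o_P(\sigma).\label{eq:E2}
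\end{align}
Then \eqref{eq:C1}--\eqref{eq:C3} hold. Condition \eqref{eq:E2} is needed only for the pivotal interval.
\end{lem}

\begin{proof}
Split $w^2$ according to whether $|w|\le n^{1/3}$. Applying the variance bound in \eqref{eq:var} to the bounded part and the mean identity to the rest gives
\[
\E|Qw^2-\sigma^2|\le\big(2n^{-2/3}P|w|^3\big)^{1/2}+2n^{-1/3}P|w|^3=o(\sigma^2).
\]
Let $s^2=P_nw^2-(P_nw)^2$. Since $\E(P_nw)^2=\sigma^2/n$, we get $s/\sigma\to1$ in probability. By \eqref{eq:E2}, also $\hat\sigma_Q/\sigma\to1$ in probability. Put
\[
S=\sqrt n\,P_nw/\sigma,\qquad S^*=\sqrt n\,(P_n^*-P_n)w/s,
\]
with $S^*=0$ if $s=0$. Both have mean square at most $1$. Because $\sigma^3\sqrt n\to\infty$ and $P_n|w|^3=O_P(1)$, the Berry--Esseen inequality shows that the law of $S$ tends to $N(0,1)$ in Kolmogorov distance, and that the law of $S^*$ given $\cX$ does so in probability.

By \eqref{eq:E1}, both $a^T\Delta_n/\sigma$ and $a^T\Delta_n/\hat\sigma_{P_n}$ equal $S+o_P(1)$. Subtracting the two cases of \eqref{eq:E1}, both $a^T\Delta_n^*/\sigma$ and $a^T\Delta_n^*/\hat\sigma_{P_n^*}$ equal $S^*+o_P(1)$. For any $\delta>0$, adding a term $\eta=o_P(1)$ increases the conditional Kolmogorov distance to $N(0,1)$ by at most $\delta+\P(|\eta|>\delta\,|\,\cX)$, and the last probability has expectation tending to zero. The same argument works unconditionally. So all four statistics are asymptotically standard normal, the starred ones conditionally in probability. This proves \eqref{eq:C1} and \eqref{eq:C2}.

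Let $a=e_\ell$ and $z=\Phi^{-1}(1-\alpha/2)$. Since $\Phi$ is continuous and strictly increasing, the quantiles converge in probability:
\[
\sqrt n\,\hat s_{\alpha/2}/\sigma\to-z,\qquad \sqrt n\,\hat s_{1-\alpha/2}/\sigma\to z,\qquad\hat\tau\to z .
\]
This also holds with $B\to\infty$ resamples, which change a distribution function at each point by $O_P(B^{-1/2})$. By Slutsky's lemma, both coverage probabilities tend to $\Phi(z)-\Phi(-z)=1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By (B) we may differentiate $\Psi$ under the integral, so $Pg=0$. Then \eqref{eq:var} gives $Qg=O_P(n^{-1/2})$.

Let $F_\theta$ be $H_\theta$ or $g_\theta g_\theta^T$, and put $\rho_\delta=\sup_{\|\theta-\theta_0\|<\delta}\|F_\theta-F_{\theta_0}\|$. By dominated convergence, $\E\,Q\rho_\delta=P\rho_\delta\to0$ as $\delta\to0$. Truncating $F_{\theta_0}$ at a large constant and applying \eqref{eq:var} gives $(Q-P)F_{\theta_0}=o_P(1)$. Since $h=\hat\theta_Q-\theta_0=o_P(1)$, it follows that $QF_{\theta_0+th}=PF_{\theta_0}+o_P(1)$ uniformly in $t\in[0,1]$. With probability tending to one,
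\[
0=Qg_{\hat\theta_Q}=Qg-\Big(\int_0^1QH_{\theta_0+th}\,dt\Big)h=Qg-(A+o_P(1))h,
\]
which gives \eqref{eq:E1}. The same convergence shows that $\hat\sigma_Q^2$ and $Qw^2$ both tend to $\sigma^2$, which gives \eqref{eq:E2}. Lemma~\ref{lem:scalar} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:increase}]
In both versions of the theorem, $\hat\theta_Q$ maximizes $Q\cE(\theta|\cdot)$ over $K$ with probability tending to one. We work on that event and put $\varepsilon=\sqrt{d/n}$.

\medskip\noindent{\bf Part I: Second moments.}
By (A2), for every $x$ and every $\|h\|\le r$,
\begin{equation}\label{eq:taylor}
\|H_{\theta_0+h}-H\|\le c_1\|h\|,\qquad \|g_{\theta_0+h}-g+Hh\|\le c_1\|h\|^2/2 .
\end{equation}
Take $h=re_j$ in the second inequality. By (A3), for every unit vector $b$ the $L_2(P)$ norm of $b^THe_j$ is at most $2c_2^{1/3}/r+c_1r/2$. Summing over coordinates, uniformly in $b$,
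\begin{equation}\label{eq:moments}
P\|g\|^2=O(d),\qquad P\|Hb\|^2=O(d),\qquad P\|H\|_F^2=O(d^2).
\end{equation}
Thus \eqref{eq:taylor} provides integrable envelopes for $g_\theta$ and $H_\theta$, and we may differentiate $\Psi$ twice under the integral. By (A0) and (A1), $Pg=0$ and $A\succeq c_0I$. Hence $\|u\|\le1/c_0$, $Pw=0$ and $P|w|^3\le c_2/c_0^3$. For $D=(Q-P)H$, the bounds \eqref{eq:var} and \eqref{eq:moments} give
\begin{equation}\label{eq:three}
\|Qg\|=O_P(\varepsilon),\qquad\|Du\|=O_P(\varepsilon),\qquad\|D\|\le\|D\|_F=O_P(d/\sqrt n)=o_P(1).
\end{equation}

\medskip\noindent{\bf Part II: One expansion.}
Let $h=\hat\theta_Q-\theta_0$. Averaging \eqref{eq:taylor} over $Q$,
\begin{equation}\label{eq:expand}
Qg_{\hat\theta_Q}=Qg-Ah-Dh+R,\qquad\|R\|\le c_1\|h\|^2/2\le c_0\|h\|/2 .
\end{equation}
Moving from $\hat\theta_Q$ toward $\theta_0$ cannot increase the criterion, so
\[
0\le h^TQg_{\hat\theta_Q}\le\|Qg\|\,\|h\|-(c_0/2-\|D\|)\,\|h\|^2 .
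\]
By \eqref{eq:three}, $\|h\|=O_P(\varepsilon)$. Hence, with probability tending to one, $\hat\theta_Q$ is interior to $K$ and the left side of \eqref{eq:expand} vanishes. Multiplying \eqref{eq:expand} by $u^T$ then gives
\[
a^Th-Qw=u^TR-h^TDu=O_P(\varepsilon^2).
\]
This proves \eqref{eq:linear}. Under (N) it implies \eqref{eq:E1}, and Lemma~\ref{lem:scalar} yields every assertion except the coverage of the pivotal interval.

\medskip\noindent{\bf Part III: The pivotal interval.}
By \eqref{eq:taylor}, the matrix $\hat A=QH_{\hat\theta_Q}$ satisfies $\|\hat A-A-D\|\le c_1\|h\|$. So $\|\hat A^{-1}\|=O_P(1)$, and $\hat u-u=\hat A^{-1}(A-\hat A)u$ has norm $O_P(\varepsilon)$ by \eqref{eq:three}. Again by \eqref{eq:taylor}, for every $x$,
\[
\big|\hat u^Tg_{\hat\theta_Q}-w\big|\le\|\hat u-u\|\big(\|g\|+\|H\|_F\|h\|\big)+\|h\|\,\|Hu\|+c_1\|\hat u\|\,\|h\|^2/2 .
\]
By \eqref{eq:moments} and $\E\,Qf=Pf$, the $L_2(Q)$ norms of $\|g\|$ and $\|Hu\|$ are $O_P(\sqrt d)$, and that of $\|H\|_F$ is $O_P(d)$. The triangle inequality in $L_2(Q)$ gives
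\[
\big|\hat\sigma_Q-(Qw^2)^{1/2}\big|=O_P\big(\varepsilon\sqrt d+\varepsilon^2d\big)=O_P(d/\sqrt n).
\]
Under (N) this is \eqref{eq:E2}, and Lemma~\ref{lem:scalar} completes the proof.
\end{proof}

\section{The conditions of Westling and McCormick}\label{sec:B}

We check that conditions (B1--5), as listed in Appendix~B of CWE, imply (B). Conditions (B1--3) say that the maximizing variational parameter $\omega(\theta|x)$ is unique, and that $\omega(\cdot|x)$ and the ELBO are twice continuously differentiable near $\theta_0$ and $(\theta_0,\omega(\theta_0|x))$, respectively. By the chain rule, $H_\theta(x)$ is continuous at $\theta_0$. Condition (B5) says that the Hessian is bounded by an integrable function $\kappa$ on a neighborhood of $\theta_0$.

Condition (B4) makes the ELBO Lipschitz, with constant $b_1(x)$ and $Pb_1^2<\infty$, on the product of a fixed ball around $\theta_0$ and a set containing the corresponding values $\omega(\theta|x)$. For $\theta,\theta'$ in that ball and $\omega=\omega(\theta|x)$,
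\[
\cE(\theta|x)-\cE(\theta'|x)\le\mathsf{ELBO}(\theta,\omega|x)-\mathsf{ELBO}(\theta',\omega|x)\le b_1(x)\|\theta-\theta'\| .
\]
Hence $\|g_\theta(x)\|\le b_1(x)$.

\begin{thebibliography}{99}

\bibitem[Berry(1941)]{berry1941}
A.~C. Berry. The accuracy of the Gaussian approximation to the sum of independent variates. \emph{Trans. Amer. Math. Soc.}, 49:122--136, 1941.

\bibitem[Bickel et~al.(2013)]{bickel2013}
P.~Bickel, D.~Choi, X.~Chang, and H.~Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.}, 41:1922--1943, 2013.

\bibitem[Blei et~al.(2017)]{blei2017}
D.~M. Blei, A.~Kucukelbir, and J.~D. McAuliffe. Variational inference: A review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112:859--877, 2017.

\bibitem[Chatterjee and Bose(2005)]{chatterjee2005}
S.~Chatterjee and A.~Bose. Generalized bootstrap for estimating equations. \emph{Ann. Statist.}, 33:414--436, 2005.

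\bibitem[Chen, Wang and Erosheva(2018)]{cwe2018}
Y.-C. Chen, Y.~S. Wang, and E.~A. Erosheva. On the use of bootstrap with variational inference: Theory, interpretation, and a two-sample test example. \emph{Ann. Appl. Stat.}, 12:846--876, 2018. We refer to the text of arXiv:1711.11057.

\bibitem[Cheng and Huang(2010)]{cheng2010}
G.~Cheng and J.~Z. Huang. Bootstrap consistency for general semiparametric $M$-estimation. \emph{Ann. Statist.}, 38:2884--2915, 2010.

\bibitem[Cram\'er(1946)]{cramer1946}
H.~Cram\'er. \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.

\bibitem[Esseen(1942)]{esseen1942}
C.-G. Esseen. On the Liapounoff limit of error in the theory of probability. \emph{Ark. Mat. Astr. Fys.}, 28A(9):1--19, 1942.

\bibitem[Hall et~al.(2011)]{hall2011}
P.~Hall, T.~Pham, M.~P. Wand, and S.~S.~J. Wang. Asymptotic normality and valid inference for Gaussian variational approximation. \emph{Ann. Statist.}, 39:2502--2532, 2011.

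\bibitem[Jordan et~al.(1999)]{jordan1999}
M.~I. Jordan, Z.~Ghahramani, T.~S. Jaakkola, and L.~K. Saul. An introduction to variational methods for graphical models. \emph{Machine Learning}, 37:183--233, 1999.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
A.~K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

\bibitem[Landau(1913)]{landau1913}
E.~Landau. Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. \emph{Proc. London Math. Soc. (2)}, 13:43--49, 1913.

\bibitem[Lin et~al.(2024)]{lin2024}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Ma and Kosorok(2005)]{ma2005}
S.~Ma and M.~R. Kosorok. Robust semiparametric M-estimation and the weighted bootstrap. \emph{J. Multivariate Anal.}, 96:190--217, 2005.

\bibitem[Mammen(1989)]{mammen1989}
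E.~Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.}, 17:382--400, 1989.

\bibitem[Mammen(1993)]{mammen1993}
E.~Mammen. Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.}, 21:255--285, 1993.

\bibitem[Portnoy(1988)]{portnoy1988}
S.~Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16:356--366, 1988.

\bibitem[Singh(1981)]{singh1981}
K.~Singh. On the asymptotic accuracy of Efron's bootstrap. \emph{Ann. Statist.}, 9:1187--1195, 1981.

\bibitem[Westling and McCormick(2019)]{westling2019}
T.~Westling and T.~H. McCormick. Beyond prediction: A framework for inference with variational approximations in mixture models. \emph{J. Comput. Graph. Statist.}, 28:778--789, 2019. First version: arXiv:1510.08151, 2015.

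\end{thebibliography}

\end{document}
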